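# A SHORT PROOF OF THE REGULARIZED TOTAL LEAST SQUARES EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Golub, Hansen, and O'Leary showed that a minimizer of the total least squares residual under the constraint $\|Lx\|_2=\delta>0$ satisfies normal equations of Tikhonov type with two parameters, and they identified both parameters. We prove their theorem in full by differentiating one classical inequality at a point where it is an equality. The two parameters appear as the two terms of the product rule. No partial derivative of the residual is worked out, and no formula for the corrected matrix is needed. As in the original theorem, the data are real and a minimizer is assumed to exist. There is no rank or uniqueness assumption.

**Key words.** total least squares, Tikhonov regularization, Lagrange multipliers

**AMS subject classifications.** 65F20, 65F22

## 1. Introduction

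This paper concerns a linear system $Ax\approx b$ in which both $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$ contain errors. The *total least squares* (TLS) method [6] looks for the nearest consistent system:

$$
\min_{\tilde A,\tilde b,x}\|(A,b)-(\tilde A,\tilde b)\|_F\qquad\text{subject to}\qquad \tilde b=\tilde Ax. \tag{1}
$$

To stabilize ill-conditioned problems, Golub, Hansen, and O'Leary [5] choose $L\in\mathbb R^{p\times n}$ and $\delta>0$ and pose the *regularized TLS* (R-TLS) problem

$$
\min_{\tilde A,\tilde b,x}\|(A,b)-(\tilde A,\tilde b)\|_F\qquad\text{subject to}\qquad \tilde b=\tilde Ax,\quad \|Lx\|_2\le\delta. \tag{2}
$$

Their main result [5, Theorem 2.1] treats the case where the bound is imposed with equality. It says that $x$ solves Tikhonov's normal equations with an additional, nonpositive multiple of the identity.

We know of two earlier routes to these equations. The first computes the partial derivatives of the Lagrangian and then eliminates $\tilde A$. This is the route of [5]; see also Lu, Pereverzev, and Tautenhahn [8]. The shortest version we have seen is given, for a penalized problem, by Contino, Fongi, Maestripieri, and Muro [3]. The second route replaces (2) by the constrained minimization of $\|Ax-b\|_2^2/(1+\|x\|_2^2)$. This quotient occurs in the work of Golub and Van Loan [6] and underlies many R-TLS algorithms [2], [7], [10], [11].

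Our proof takes from the second route only the inequality behind the quotient, and it stays with the original problem and its multiplier. The inequality is old, and so is the principle that touching graphs have the same tangent. Our contribution is to combine them so that one differentiation gives the equations together with both parameters.

Section 2 contains the theorem, its proof, and two supplements. We compare the proof with its predecessors in section 3 and give a small example in section 4.

## 2. The regularized TLS equations

For $M\in\mathbb R^{m\times n}$ and $y\in\mathbb R^n$, write

$$
\phi(M,y)=\|(A,b)-(M,My)\|_F^2 .
$$

With equality in the bound, problem (2) and its Lagrangian [5, equation (8)] are

$$
\min\ \phi(M,y)\qquad\text{subject to}\qquad\|Ly\|_2=\delta, \tag{3}
$$

$$
\hat{\mathcal L}(M,y,\mu)=\phi(M,y)+\mu\,(\|Ly\|_2^2-\delta^2). \tag{4}
$$

The multiplier $\mu$ is defined by Lagrange's rule [9]: if $f$ and $g$ are continuously differentiable, $u$ minimizes $f$ on $\{g=0\}$, and $\nabla g(u)\ne0$, then $\nabla f(u)+\mu\nabla g(u)=0$ for exactly one $\mu$. The rule applies at any solution $(\tilde A,x)$ of (3), because $x^TL^TLx=\delta^2>0$ forces $L^TLx\neq0$. Thus $\mu$ satisfies

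$$
\nabla_y\phi(\tilde A,x)=-2\mu\,L^TLx. \tag{5}
$$

**THEOREM 2.1** (Golub, Hansen, and O'Leary). *Let $\delta>0$, let $(\tilde A,x)$ solve (3), let $\mu$ be its Lagrange multiplier in (4), and put $\tilde b=\tilde Ax$. Then*

$$
(A^TA+\lambda_II_n+\lambda_LL^TL)\,x=A^Tb, \tag{6}
$$

*where*

$$
\lambda_I=-\frac{\|b-Ax\|_2^2}{1+\|x\|_2^2},\qquad \lambda_L=\mu\,(1+\|x\|_2^2). \tag{7}
$$

*Furthermore,*

$$
\lambda_L\delta^2=b^T(b-Ax)+\lambda_I \tag{8}
$$

*and*

$$
\|(A,b)-(\tilde A,\tilde b)\|_F^2=-\lambda_I. \tag{9}
$$

*Proof.* As $M$ varies, the rows of $(M,My)$ range independently over the hyperplane through the origin with normal $(y^T,-1)$. The $i$th row of $(A,b)$ lies at distance $|(Ay-b)_i|/(1+\|y\|_2^2)^{1/2}$ from this hyperplane. Summing squares gives

$$
\|Ay-b\|_2^2\ \le\ (1+\|y\|_2^2)\,\phi(M,y)\qquad\text{for all }M,\ y, \tag{10}
$$

with equality exactly when $M$ minimizes $\phi(\cdot,y)$. The constraint in (3) does not involve $M$, so equality holds at $(\tilde A,x)$. This is (9).

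Now fix $M=\tilde A$. The right side of (10) minus the left side is a nonnegative polynomial in $y\in\mathbb R^n$ that vanishes at $x$. Hence the two sides have the same gradient at $x$:

$$
A^T(Ax-b)=\phi(\tilde A,x)\,x+\tfrac12(1+\|x\|_2^2)\,\nabla_y\phi(\tilde A,x). \tag{11}
$$

By (9) and (5), the two terms on the right are $-\lambda_Ix$ and $-\lambda_LL^TLx$. This is (6).

Finally, multiply (6) by $x^T$ and use (7):

$$
\lambda_L\delta^2=b^T(b-Ax)-\|b-Ax\|_2^2-\lambda_I\|x\|_2^2=b^T(b-Ax)+\lambda_I.\qquad\square
$$

The proof accounts for the form of both parameters. In the product $(1+\|y\|_2^2)\,\phi$, differentiating the first factor leaves the TLS residual as the coefficient $-\lambda_I$. Differentiating the second leaves the factor $1+\|x\|_2^2$ that turns $\mu$ into $\lambda_L$.

Theorem 2.1 is now proved. The two subsections below record what else the same argument gives.

### 2.1. The inequality-constrained case

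The formulas also hold at every solution of (2). If $\|Lx\|_2=\delta$, then the solution also solves (3), and the theorem applies. If $\|Lx\|_2<\delta$, then (5) holds with $\mu=0$. The proof goes through unchanged, since its last step needs only $\lambda_L\|Lx\|_2^2=\lambda_L\delta^2$, and both sides are now zero.

### 2.2. The stationary-point case

It is remarked in [5, section 2.2] that (6)–(7) may have several solutions, of which the one with the smallest $|\lambda_I|$ is optimal. Identity (11) shows what the other solutions are.

**THEOREM 2.2.** *Let $\|Lx\|_2=\delta>0$ and $\mu\in\mathbb R$. Then (6)–(7) hold if and only if $(\tilde A,x)$ is a stationary point of $\hat{\mathcal L}(\cdot,\cdot,\mu)$ for some $\tilde A$. If (3) has a solution, then its solution vectors are exactly the $x$ that minimize $|\lambda_I|$ among all such pairs $(x,\mu)$.*

*Proof.* The Lagrangian is a convex quadratic in $M$, so it is stationary in $M$ at $(\tilde A,x)$ exactly when $\tilde A$ minimizes $\phi(\cdot,x)$. Such an $\tilde A$ exists, by projection of the rows. This minimizing property is all that was used to obtain (9) and (11), which combine to give

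$$
(A^TA+\lambda_II_n+\lambda_LL^TL)\,x-A^Tb=\tfrac12(1+\|x\|_2^2)\,\nabla_y\hat{\mathcal L}(\tilde A,x,\mu).
$$

The first assertion follows. Each of these stationary points is feasible for (3) and has objective value $|\lambda_I|$, by (9). Every solution of (3) is among them, which proves the second assertion. $\square$

## 3. Comparison with earlier proofs

The proof in [5] differentiates (4) with respect to both $M$ and $y$. With $\tilde r=b-\tilde Ax$, this yields $\tilde A=A+\tilde rx^T$ and $\tilde A^T\tilde r=\mu L^TLx$. It then expands $A^TA$ in terms of $\tilde A$ and obtains a preliminary expression for $\lambda_I$. To simplify that expression, it relates $\tilde r$ to $b-Ax$ and solves for $\mu$.

The argument in [3, Proposition 4.4 and Corollary 4.5] avoids the expansion of $A^TA$. It still computes both stationarity equations, relates the two residuals and their norms, and substitutes the rank-one formula into $A^T(Ax-b)$. The analogue of (9) is a further computation [3, Theorem 4.6]. Our proof has none of these steps.

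The quotient route is the closest to ours. It uses (10) to pass to a second constrained problem, applies Lagrange's rule there, and differentiates the quotient. This gives (6) with the multiplier of the *reduced* problem. To obtain the theorem as stated, one must also show that this is the multiplier in (4). That can be done by the chain rule through the optimal matrix $\tilde A(y)$, or by an envelope theorem as in variable projection; see [1, sections 2.1 and 3.4].

Our tangency step is the familiar idea behind envelope theorems, and clearing the denominator is the device of Dinkelbach [4]. Applied directly to (10), they give (6) with the original multiplier, so there is no reduced problem and no multiplier to transfer.

The following chart lists the steps needed to reach (6), (7), and (9).

| Step | [5] | [3] | Quotient route | Section 2 |
|---|---|---|---|---|
| Work out the partial derivatives of $\phi$ | yes | yes | no | no |
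| Substitute a rank-one formula for $\tilde A$ | yes | yes | no | no |
| Relate $\tilde r$ to $b-Ax$ | yes | yes | no | no |
| Expand $A^TA$ and solve for $\mu$ | yes | no | no | no |
| Pass to a reduced problem | no | no | yes | no |
| Identify two multipliers | no | no | yes | no |
| Use the distance to a hyperplane | no | no | yes | yes |
| Differentiate a quotient or product | no | no | yes | yes |

The columns for [5] and [3] follow those texts. The quotient column describes the most economical form of that method known to us, rather than any single paper. We have placed [8] on the first route from memory, without a line-by-line comparison. The saving over [5] is substantial, while the saving over the quotient route is modest and consists of the two steps shown.

## 4. An example

Take $A=(1,0)^T$, $b=(3,1)^T$, and $L=\delta=1$. The feasible values are $y=1$ and $y=-1$, with optimal squared residuals $5/2$ and $17/2$. Hence $x=1$, $\tilde A=(2,\tfrac12)^T$, and

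$$
\phi(\tilde A,y)=\tfrac14(17y^2-52y+45).
$$

The difference between the two sides of (10) is

$$
(1+y^2)\,\phi(\tilde A,y)-\|Ay-b\|_2^2=\tfrac14(y-1)^2(17y^2-18y+5),
$$

which is nonnegative and has a double zero at $x$. From (5) we find $\mu=9/4$, so $\lambda_I=-5/2$ and $\lambda_L=9/2$. Equations (6) and (8) read $1-\tfrac52+\tfrac92=3$ and $\tfrac92=7-\tfrac52$.

## Conclusion

For $\delta>0$, every solution of the R-TLS problem is a point of equality in (10). The equality itself is the residual formula (9), and its derivative is the two-parameter equation (6). One inner product then gives the relation (8) between the parameters.
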